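# Evaluation Cost of Averages of Nonexpansive Mappings: A Square-Root Law in Banach Spaces and Its Improvement in $L_p$, $2\le p<\infty$

Claude

*Autonomous unpublished manuscript*

Abstract—**Let $L=\sum_k\omega_kT_k$ be an average of nonexpansive mappings on a real Banach space, with nonincreasing weights. We ask how small $\|x-Lx\|$ can be made with $N$ evaluations of single mappings $T_k$. We assume that $L$ has a fixed point within distance $1$ of the starting point and that each $T_k$ moves the starting point by at most $2$. In every Banach space, a deterministic method attains the order $N^{-1}(\sum_{k\le N}\sqrt{\omega_k})^2+\sum_{k>N}\omega_k$. In every space without finite cotype this order is optimal for all weights, even among randomized methods, so $m$ equally weighted mappings cost $m$ times as much as one. In $L_p$ with $2\le p<\infty$ the factor $m$ disappears at high accuracy. For $m$ mappings and $N\ge m^{p+1}$, a deterministic method attains $C_p/N$, with $C_p$ independent of $m$. We derive strongly convergent viscosity methods with these rates and apply them to split variational inclusion problems.**

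Index Terms—**Nonexpansive operators, infinite families, oracle complexity, viscosity approximation, split variational inclusion problem, $L_p$ spaces.**

## I. Introduction

Bruck [3] showed that, in a strictly convex space, a sequence of nonexpansive mappings with a common fixed point can be replaced by the single mapping
$$L=\sum_k\omega_kT_k .$$
He and Guo [10] approximated $L$ by its normalized partial sums $L_n$. Nimana and Petrot [16] combined this device with Moudafi's viscosity method [14] in the scheme
$$u_n=J^{B_1}_\lambda\big(x_n+\gamma_nA^*(J^{B_2}_\lambda-I)Ax_n\big),\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)L_nu_n, \tag{1}$$
for split variational inclusion and fixed point problems. They also studied a scheme that evaluates one mapping per step but requires the AKTT-condition. Their conclusion points to a trade-off: scheme (1) imposes no such condition on the family, but it is less practical. Its $n$th step evaluates $n$ mappings. This raises a basic question: *how many evaluations does Bruck's reduction really cost?*

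For one mapping, Halpern's iteration has residual $O(1/N)$ in every normed space [18], [7]. This order is optimal in Hilbert space [17], and lower bounds for one mapping in $\ell_p$ appear in [8]. Applied to an average of $m$ mappings, Halpern's iteration gives $O(m/N)$.

In Euclidean spaces, randomized variance reduction lowers the dependence on $m$. Cai, Alacaoglu and Diakonikolas [5] reach residual $\varepsilon$ with $\tilde O(m+\sqrt m/\varepsilon)$ evaluations, and Zhou [22] removed the logarithms. These results allow more general components, but their proofs depend on the inner product. For smooth convex minimization, Woodworth and Srebro [19] showed that deterministic methods gain nothing in order by evaluating the components separately.

In the present paper we study the question in Banach spaces, the setting of the lemmas of Bruck and of He and Guo. Under the normalization stated in the abstract, the answer depends on the geometry of the space.

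- We determine the worst-case order over all Banach spaces for every sequence of weights (Theorems 1 and 2). Halpern's order $1/N$ is attainable in all spaces if and only if $\sum_k\sqrt{\omega_k}<\infty$. For $m$ equal weights the order is $\min(1,m/N)$, and randomization does not improve it.
- In $L_p$ with $2\le p<\infty$, a deterministic method attains $O(1/N+(m/N)^{1+1/p})$ for $m$ mappings (Theorem 3). At high accuracy the whole family costs no more than one mapping, up to a factor depending only on $p$.

Several ingredients come from elsewhere. Theorem 1 reuses old values, as in chaotic relaxation [6] and incremental aggregated methods [13], and its square-root allocation is familiar from broadcast scheduling [2]. Our lower bounds hide a solution along a chain, as in [17], [19]. Theorem 3 uses a residual recursion resembling SARAH [15], a pull towards a reference value as in [1], an order chosen by vector balancing as in [11], and the shifted power functions of [9]. Its new element is a pointwise correction, which lets the convexity of the $L_p$ norm pay for keeping the evaluation points together.

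## II. Preliminaries

Let $X$ be a real Banach space and let $T_k:X\to X$ be nonexpansive. The weights satisfy $\omega_1\ge\omega_2\ge\dots\ge0$ and $\sum_k\omega_k=1$. Mappings of weight zero are discarded, so finite families are included. Put
$$F_k=I-T_k,\qquad \Omega=\bigcap_k\mathrm{Fix}(T_k),\qquad \tau_m=\sum_{k>m}\omega_k .$$

The family is ***$D$-admissible*** at $x_0$ if $\|T_kx_0-x_0\|\le2D$ for all $k$ and $L$ has a fixed point within distance $D$ of $x_0$. This holds, for example, if $\Omega$ has a point within distance $D$ of $x_0$.

A ***method with budget $N$*** knows the space, the weights and $x_0$. At most $N$ times, it adaptively chooses an index $k$ and a point $v\in X$ and receives $T_kv$. It then outputs a point $x$. Only evaluations are counted. In particular, norms are free, as are pointwise operations and integrals in $L_p$.

Let $E_X(N)$ be the infimum, over deterministic methods with budget $N$, of the supremum of $\|x-Lx\|$ over $1$-admissible families. Our bounds involve
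$$\psi(N)=\frac1N\Big(\sum_{k\le N}\sqrt{\omega_k}\Big)^2+\tau_N,\qquad 
\psi_p(N)=\min_{m\ge1}\Big\{\frac1N+\Big(\frac mN\Big)^{1+1/p}+\tau_m\Big\}.$$

We use four known facts.

(i) [3] If $X$ is strictly convex and $\Omega\ne\emptyset$, then $\mathrm{Fix}(L)=\Omega$.

(ii) [12] If $X$ has no finite cotype, then for all $n$ and $\theta\in(0,1)$ there is a linear map $U:\ell_\infty^n\to X$ with $\|y\|\le\|Uy\|\le\|y\|/\theta$. Examples are $c_0$, $C[0,1]$ and the reflexive, strictly convex space $(\bigoplus_{n\ge2}\ell_n^n)_{\ell_2}$.

(iii) [20] In $L_p$ with $2\le p<\infty$, the normalized duality mapping $j$ satisfies
$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x)\rangle+(p-1)\|y\|^2 .$$

(iv) [21] Let $X$ be uniformly smooth, let $f$ be a contraction, and let $\mathrm{Fix}(L)\neq\emptyset$. As $t\downarrow0$, the solutions of $z_t=tf(z_t)+(1-t)Lz_t$ converge strongly to a point $z_f\in\mathrm{Fix}(L)$. In a Hilbert space, $z_f=P_{\mathrm{Fix}(L)}f(z_f)$.

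## III. Convergence Results

The first result holds in every Banach space and allows a separate budget for each mapping.

**Theorem 1** Let $n_k$ be nonnegative integers with finite sum. There is a deterministic method, independent of $D$, which evaluates each $T_k$ at most $32n_k$ times and, for every $D$-admissible family, returns $x$ with
$$\|x-x_0\|\le10D,\qquad \|x-Lx\|\le72D\sum_k\frac{\omega_k}{n_k+1}.$$
In particular, $E_X(N)\le C\psi(N)$ with an absolute constant $C$.

This order cannot be improved in general, even in reflexive, strictly convex spaces.

**Theorem 2** Suppose that $X$ has no finite cotype. For every sequence of weights and every deterministic or randomized method with budget $N$, there is a family with a common fixed point within distance $1$ of $x_0$ for which
$$\mathbb E\|x-Lx\|\ge\psi(N)/48 .$$

In $L_p$ one can do much better. The idea is to give each mapping its own evaluation point $y_k$ and to follow the vector $r=\sum_k\omega_kF_ky_k$. If $0<\eta\le1$, moving one point $y_k$ by $-\eta r/\omega_k$ cannot increase $\|r\|$. Thus a single evaluation can do the work of a full step. The difficulty is that the points $y_k$ drift apart. The following lemma overcomes it.

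**Lemma 1** Let $X=L_p$ with $2\le p<\infty$. Let $n\ge2$ be even, let $0<\mu\le n^{-p-1}$, let $S_1,\dots,S_n:X\to X$ be $(1-\mu)$-Lipschitz, and put $S=\frac1n\sum_kS_k$. From any $x$, a deterministic method computes $x'$ with
$$\|x'-Sx'\|\le\tfrac14\|x-Sx\|$$
while evaluating each $S_k$ at most $C_p/(\mu n)$ times.

Picard's iteration needs order $1/\mu$ evaluations of each $S_k$ for this guarantee. Lemma 1 leads to our main upper bound.

**Theorem 3** Let $X=L_p$ with $2\le p<\infty$. There is a deterministic method with budget $N$, independent of $D$, which for every $D$-admissible family returns $x$ with
$$\|x-x_0\|\le10D,\qquad\|x-Lx\|\le C_pD\,\psi_p(N).$$
The constant $C_p$ depends only on $p$. If $X$ is infinite-dimensional, then $E_X(N)\ge1/(N+1)$.

For $m$ equal weights and $N\ge m^{p+1}$, these theorems give
$$E_{c_0}(N)\asymp\frac mN,\qquad E_{\ell_p}(N)\asymp\frac1N,$$
with constants independent of $m$. For every infinite family with $\tau_m=o(m^{-p-1})$, the choice $m=\lfloor N^{1/(p+1)}\rfloor$ gives $\limsup_N N E_{L_p}(N)\le2C_p$.

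Also, $\psi(N)=O(1/N)$ if and only if $\sigma=\sum_k\sqrt{\omega_k}$ is finite, because $\tau_N\le\sigma\sqrt{\omega_N}\le\sigma^2/N$. For $\omega_k\asymp k^{-\alpha}$, the order of $\psi(N)$ is $N^{1-\alpha}$ if $1<\alpha<2$, it is $(\log N)^2/N$ if $\alpha=2$, and it is $1/N$ if $\alpha>2$.

The rates are compatible with strong convergence to the viscosity solution.

**Theorem 4** Let $X$ be strictly convex and uniformly smooth, let $\Omega\ne\emptyset$, and let $f:X\to X$ be a contraction. There are points $x_N$, each computed deterministically with at most $2N$ evaluations of $f$ and the $T_k$, such that $x_N\to z_f\in\Omega$ and $\|x_N-Lx_N\|=o(\psi(N))$. If $X=L_p$ with $2\le p<\infty$, then $\psi$ may be replaced by $\min(\psi,\psi_p)$.

## IV. Some Applications

### A. Common Zeros of Accretive Operators

Let $T_k=(I+\lambda_kB_k)^{-1}$, where $\lambda_k>0$ and the $B_k$ are m-accretive operators in $L_p$, $2\le p<\infty$, with a common zero. Theorem 4 gives strong convergence to a common zero.

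It also controls the individual residuals. Let $z\in\Omega$, and apply inequality (5) below with $a=x-z$ and $u=T_kx-x$. Integrating, using $\|T_kx-z\|\le\|x-z\|$, and averaging over $k$ gives
$$\sum_k\omega_k\|x-T_kx\|^p\le C_p\|x-z\|^{p-1}\|x-Lx\|. \tag{2}$$
This holds for any nonexpansive family with a common fixed point.

### B. Split Variational Inclusion Problem

Let $B_1,B_2$ be maximal monotone operators on Hilbert spaces $H_1,H_2$, and let $A:H_1\to H_2$ be a nonzero bounded linear operator. Put $\Gamma=\{x:0\in B_1x,\ 0\in B_2(Ax)\}$. Fix $\lambda>0$ and $\gamma\in(0,1/\|A\|^2)$. If $\Gamma\ne\emptyset$, the mapping
$$T_1=J_\lambda^{B_1}\big(I+\gamma A^*(J_\lambda^{B_2}-I)A\big)$$
is nonexpansive with fixed point set $\Gamma$ [4].

Let $T_2,T_3,\dots$ be nonexpansive mappings with a common fixed point in $\Gamma$. Choose positive weights with $\sum_k\sqrt{\omega_k}<\infty$. Theorem 4 and (2) give
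$$x_N\to z=P_\Omega f(z),\qquad\sum_k\omega_k\|x_N-T_kx_N\|^2=o(1/N).$$
Here $x_N$ costs at most $2N$ evaluations in total, and no AKTT-condition is needed. The same budget pays for only $O(\sqrt N)$ steps of (1). The split minimization and split equilibrium problems of [16] are special cases.

## V. Conclusion

Over all Banach spaces, the cost of Bruck's average is governed by the square roots of its weights. In $L_p$ with $2\le p<\infty$, a finite family is asymptotically as cheap as one mapping, up to a factor depending only on $p$. We do not claim that the exponent $1+1/p$ is optimal, even for $p=2$, and we have not optimized the constants. We leave open whether the factor $m$ also disappears for $1<p<2$.

## Appendix A
## Proof of Theorem 1

*Proof:* We work with finite sums
$$G=\sum_{k\in Q}\omega_kF_k+\mu(I-x_0),\qquad\mu>0. \tag{3}$$
The triangle inequality gives $\|Gx-Gy\|\ge\mu\|x-y\|$.

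**Step 1.** We reduce the problem to decreasing $\|Gx\|$ by a constant factor.

Let $\mu_j=2^{-j}$. Let $\emptyset=Q_0\subset Q_1\subset\dots\subset Q_s$ be finite sets with $\sum_{k\notin Q_j}\omega_k\le\mu_j$, and let $G_j$ be the corresponding operators (3). We claim that if $\|G_jx_j\|\le\frac1{16}\|G_jx_{j-1}\|$ for $j=1,\dots,s$, then
$$\|x_s-x_0\|\le10D,\qquad\|x_s-Lx_s\|\le36\mu_sD. \tag{4}$$

Let $z=Lz$ with $\|z-x_0\|\le D$. Since $\|F_kx\|\le2D+2\|x-x_0\|$, we have $\|G_jz\|\le5\mu_jD$. Suppose that $\|G_jx_j\|\le4\mu_jD$, which is true for $j=0$. Then $\|x_j-z\|\le9D$, so $\|x_j-x_0\|\le10D$ and $\|F_kx_j\|\le22D$. Hence
$$\|G_{j+1}x_j\|\le(4+22+5)\mu_jD=62\mu_{j+1}D,$$
and the induction continues. Finally, $\|x_s-Lx_s\|\le(4+10+22)\mu_sD$.

**Step 2.** Let $l_k$, $k\in Q$, be positive integers with $\sum_{k\in Q}\omega_k/l_k\le\mu/4$. We show that $l_k$ evaluations of each $T_k$ suffice to divide $\|Gx\|$ by $4$.

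Put $W=\sum_{k\in Q}\omega_k$, and let $P$ be a common multiple of the $l_k$. Let $\pi_k(i)$ be the largest multiple of $P/l_k$ that is less than $i$. Starting from $y_0=x$, define
$$y_i=\frac{\mu x_0+\sum_{k\in Q}\omega_kT_ky_{\pi_k(i)}}{W+\mu},\qquad i=1,\dots,P .$$
This evaluates $T_k$ at $l_k$ points. By nonexpansiveness, the length $V=\sum_{i=1}^P\|y_i-y_{i-1}\|$ satisfies $(W+\mu)V\le\|Gx\|+WV$. Thus $V\le\|Gx\|/\mu$.

Moreover,
$$\|Gy_i\|\le e_i:=\sum_{k\in Q}\omega_k\|y_i-y_{\pi_k(i)}\|.$$
Each increment $y_j-y_{j-1}$ occurs in at most $P/l_k$ of the differences $y_i-y_{\pi_k(i)}$. Therefore
$$\frac1P\sum_{i=1}^Pe_i\le V\sum_{k\in Q}\frac{\omega_k}{l_k}\le\frac14\|Gx\|.$$
We return the point $y_i$ with the smallest $e_i$.

**Step 3.** We choose the parameters.

Put $\varepsilon=\sum_k\omega_k/(n_k+1)\le1$, and let $s$ be the largest integer with $2^{-s}\ge\varepsilon$. For $1\le j\le s$, put $n_k^j=\lfloor2^{j-s}n_k\rfloor$ and $Q_j=\{k:n_k^j\ge1\}$. Then
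$$\sum_k\frac{\omega_k}{n_k^j+1}\le2^{s-j}\varepsilon\le\mu_j .$$
So the sets $Q_j$ satisfy the hypothesis of Step 1, and Step 2 applies to $G_j$ with $l_k=8n_k^j$. We apply it twice at each level. In total, $T_k$ is evaluated at most $16\sum_jn_k^j\le32n_k$ times, and (4) gives the stated bounds.

For the last assertion, put $\sigma_N=\sum_{k\le N}\sqrt{\omega_k}$. Take $n_k=\lfloor N\sqrt{\omega_k}/(32\sigma_N)\rfloor$ for $k\le N$ and $n_k=0$ otherwise. The budget is at most $N$, and $\varepsilon\le32\psi(N)$. ■

## Appendix B
## Proof of Theorem 2

*Proof:* We may assume that $x_0=0$ and that the method makes exactly $N$ evaluations. Choose $M\ge2$ with $\tau_{M-1}\le\psi(N)/6$. We take $T_k=T_M$ for all $k\ge M$, so that in effect there are $M$ mappings. Their weights are $\omega'_k=\omega_k$ for $k<M$ and $\omega'_M=\tau_{M-1}$. Put $\theta=2^{-1/(N+1)}$.

**Step 1.** We construct a random family in a finite-dimensional $\ell_\infty$ space.

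Let $\mathcal W$ be the set of words of length $1,\dots,N+1$ in the letters $1,\dots,M$. For $w\in\mathcal W$, let $\pi_k(w)$ be the longest proper prefix of $w$ that ends in $k$, or the empty word $\varnothing$ if there is none. Choose $d$ with $(N+1)|\mathcal W|2^{-d}\le\frac12$.

A point $x$ consists of blocks $x_w\in\ell_\infty^d$, $w\in\mathcal W$, and carries the maximum norm. Choose the blocks $z_w$ independently and uniformly from $\theta^{|w|}\{-1,1\}^d$. Define
$$e_\varnothing(x)=0,\qquad e_w(x)=\min\{1,\theta^{-|w|}\|x_w-z_w\|\},\qquad (T_kx)_w=\big(1-e_{\pi_k(w)}(x)\big)z_w .$$
Each $T_k$ is $\theta$-Lipschitz and fixes $z$, and $\|z\|=\theta$.

To transfer the family to $X$, take $U$ as in (ii). By the Hahn–Banach theorem, $U$ has a linear left inverse $V$ of norm at most $1$. The mappings $UT_kV$ are nonexpansive on $X$ and fix $Uz$, which has norm at most $1$. Their average has residual at least $\|Vx-LVx\|$ at $x$. A method for them therefore yields a method for the $T_k$ whose residual is no larger. So it suffices to treat the $T_k$.

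**Step 2.** We show that one block remains hidden.

Let $k_1,\dots,k_N$ be the indices queried. Put $w_t=k_1\cdots k_t$, and obtain $w_{N+1}$ by appending the letter $1$ to $w_N$. Define
$$K_0=\{\varnothing\},\qquad K_t=K_{t-1}\cup\{w:\pi_{k_t}(w)\in K_{t-1}\}.$$
If $i>t$, then $\pi_{k_t}(w_i)=w_j$ for some $j\ge t$. By induction on $t$, it follows that $w_i\notin K_t$ for $i>t$. In particular, $w_{N+1}\notin K_N$.

Consider a modified run in which the $t$th answer is computed with $e_w$ replaced by $1$ for all $w\notin K_{t-1}$. That answer involves only blocks $z_w$ with $w\in K_t$. Hence, given the method's random choices and the blocks indexed by $K_t$, the other blocks remain independent and uniform.

The inequality $e_w(v)<1$ requires all $d$ signs of $v_w$ to agree with those of $z_w$. Apply a union bound over all words, all queries and the output. With probability at least $\frac12$, the $t$th query has $e_w=1$ for all $w\notin K_{t-1}$ and all $t$, and the output has $e_w=1$ for all $w\notin K_N$. On this event the true and modified runs coincide, and the output $x$ satisfies $e_{w_{N+1}}(x)=1$.

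**Step 3.** We bound the residual $\rho=\|x-Lx\|$ on this event.

Write $e_w=e_w(x)$. The definition of $T_k$ and the bound $\theta^{-|w|}\le2$ give
$$e_w\le2\rho+\sum_k\omega_k'e_{\pi_k(w)} .$$
Let $n_k$ be the number of queries to $T_k$, and put $Y_k=\{0\}\cup\{e_{w_t}:t\le N,\ k_t=k\}$. For $y\in(0,1]$, let $g_k(y)$ be the largest element of $Y_k$ that is less than $y$.

Let $i$ be the first index with $e_{w_i}\ge y$. Then $e_{\pi_k(w_i)}$ belongs to $Y_k$ and is less than $y$. Consequently,
$$2\rho\ge\sum_k\omega'_k\big(y-g_k(y)\big).$$
The set $Y_k$ divides $(0,1]$ into at most $n_k+1$ intervals. Integrating over $y$ gives
$$2\rho\ge\sum_k\frac{\omega'_k}{2(n_k+1)} .$$

For any nonnegative integers $n_k$ with sum at most $N$, the quantity $\sum_k\omega_k/(n_k+1)$ is at least $\tau_N$. By the Cauchy–Schwarz inequality it is also at least $\sigma_N^2/(2N)$. Hence it is at least $\psi(N)/3$. Discarding the terms with $k\ge M$ loses at most $\psi(N)/6$. Thus $\rho\ge\psi(N)/24$ with probability at least $\frac12$, and some fixed choice of $z$ gives $\mathbb E\rho\ge\psi(N)/48$. ■

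## Appendix C
## Proof of Lemma 1

*Proof:* The letters $c,C,c_1,C_1$ denote positive constants depending only on $p$. In Steps 1–5 they do not depend on the parameters $\delta,K,\eta,c_0,R$ introduced below.

**Step 1.** We record three scalar inequalities.

For real $a,u$, put
$$\varphi_a(u)=|a|^{p-2}u^2+|u|^p,$$
with the convention $|a|^0=1$. Then
$$c\,\varphi_a(u)\le|a+u|^p-|a|^p-p|a|^{p-2}au\le C\varphi_a(u). \tag{5}$$
Indeed, the middle term equals $p(p-1)u^2\int_0^1(1-t)|a+tu|^{p-2}dt$. By homogeneity and compactness, the integral is comparable to $|a|^{p-2}+|u|^{p-2}$.

Young's inequality gives
$$\varphi_b(u)\le C\big(\varphi_a(u)+|b-a|^p\big). \tag{6}$$
Finally, for $0\le\theta\le\frac12$,
$$|(1-\theta)v+\theta w|^p\le(1-\theta)|v|^p+\theta|w|^p-c_1\theta\,\varphi_w(v-w), \tag{7}$$
where we may take $c_1\le1$. To prove (7), expand $|v|^p$ and $|w|^p$ about $b=(1-\theta)v+\theta w$ using (5). The linear terms cancel. The remainder is at least $c\theta\varphi_b((1-\theta)(w-v))$, and (6) lets us replace $b$ by $w$.

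**Step 2.** We describe one sweep of the method.

Fix $\delta\in(0,1]$, $K\ge1$, $\eta\in(0,\frac14]$, $c_0>0$ and an integer $R\ge1$. Put $\lambda=c_0R^{1-p/2}$.

The state consists of a reference point $x$, points $y_k=x-n\eta d_k$, and the values $S_ky_k$. Initially all $d_k$ are zero. Put
$$r=\frac1n\sum_k(y_k-S_ky_k),\qquad\Psi=\frac\lambda n\sum_k\|d_k\|^p .$$
At the start of a sweep, define the functions
$$w=\frac r2,\qquad P_k=\frac{p\lambda}n|d_k|^{p-2}d_k,\qquad\bar P=\frac1n\sum_kP_k,\qquad\Pi=\Big(\sum_kP_k^2\Big)^{1/2}.$$
Let $\xi\ge0$ be the pointwise solution of $|w|^{p-2}\xi+\xi^{p-1}=\Pi$. Then $\xi\in L_p$ and $\varphi_w(\xi)=\xi\Pi$. The corrections are
$$s_k=-K\xi P_k/\Pi .$$
Quotients by $\Pi$ are taken to be zero where $\Pi=0$. Note that $\sum_ks_k^2=K^2\xi^2$ and $\sum_k|s_k|^p\le K^p\xi^p$.

For $t=1,\dots,n$, put $\gamma_t=\frac14\big(n(n-t+1)\big)^{-1/2}$. Then
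$$\frac1{4n}\le\gamma_t\le\frac14,\qquad\sum_t\gamma_t\le\frac12 .$$

Set $v_1=w$. At time $t$, select an index $k=k_t$ from the set $I_t$ of indices not yet used in this sweep, by the rule in Step 5. Put
$$q_t=v_t-w,\qquad\sigma_t=\begin{cases}s_k,&t\le n/2,\\0,&t>n/2,\end{cases}\qquad u_t=v_t+\sigma_t .$$
Replace $y_k$ by $y_k-n\eta u_t$ and evaluate $S_k$ there. This changes $r$ by $\eta(b_t-u_t)$, where $b_t$ is a known vector with $\|b_t\|\le(1-\mu)\|u_t\|$. Set
$$v_{t+1}=v_t-\gamma_tq_t+\eta(b_t-u_t).$$
After time $n$, replace $x$ by $x-\eta\sum_{t=1}^nv_t$.

A superscript $+$ denotes a value after the sweep. We write
$$\mathcal Q=\sum_t\gamma_t\int\varphi_w(q_t),\qquad\mathcal P=\int\varphi_w(\xi),$$
so that $\frac1n\sum_t\|q_t\|^p\le4\mathcal Q$.

**Step 3.** We estimate the new residual.

With $\eta'=\eta/(\frac12-\eta)\le1$, we have the convex combination
$$v_{t+1}=\tfrac12(v_t-2\gamma_tq_t)+(\tfrac12-\eta)(v_t-\eta'\sigma_t)+\eta b_t .$$
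Use convexity of $\|\cdot\|^p$. Apply (7) with $\theta=2\gamma_t$ to the first term, and use $\|b_t\|^p\le(1-\mu)\|u_t\|^p$ for the last. By (5), whose linear terms cancel here,
$$(\tfrac12-\eta)|v_t-\eta'\sigma_t|^p+\eta|v_t+\sigma_t|^p\le\tfrac12|v_t|^p+C_1\eta\,\varphi_{v_t}(\sigma_t).$$
We obtain
$$\|v_{t+1}\|^p\le\|v_t\|^p+\gamma_t\big(\|w\|^p-\|v_t\|^p\big)-c_1\gamma_t\!\int\!\varphi_w(q_t)+C_1\eta\!\int\!\varphi_{v_t}(\sigma_t)-\eta\mu\|u_t\|^p .$$

By convexity, the vector $w'=w+\sum_t\gamma_tq_t$ satisfies
$$\|w'\|^p\le\|w\|^p+\sum_t\gamma_t\big(\|v_t\|^p-\|w\|^p\big).$$
Since $r^+=v_{n+1}+w'$, we have $2\|w^+\|^p\le\|v_{n+1}\|^p+\|w'\|^p$. For $t>n/2$, we have $\|u_t\|^p=\|v_t\|^p\ge2^{1-p}\|w\|^p-\|q_t\|^p$. Summing over $t$ and using $\mu n\le1$ gives
$$2\|w^+\|^p\le(2-2^{-p}\eta\mu n)\|w\|^p-(c_1-4\eta)\mathcal Q+C_1\eta\sum_t\int\varphi_{v_t}(\sigma_t). \tag{8}$$

**Step 4.** We estimate the drift of the evaluation points.

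Put $\bar q=\frac1n\sum_tq_t$. If $k=k_t$, then $d_k^+=d_k+\Delta_k$, where $\Delta_k=q_t-\bar q+\sigma_t$. Therefore
$$\frac1n\sum_k\|\Delta_k\|^p\le C(\mathcal Q+K^p\mathcal P),\qquad\sum_kP_k\Delta_k=\sum_t\big[(P_{k_t}-\bar P)q_t+P_{k_t}\sigma_t\big].$$
Distinguishing whether $\Delta^2\le d^2/R$ shows that
$$\varphi_d(\Delta)\le|d|^p/R+2R^{p/2-1}|\Delta|^p .$$
By (5) and the choice of $\lambda$,
$$\Psi^+\le\Big(1+\frac CR\Big)\Psi+Cc_0(\mathcal Q+K^p\mathcal P)+\sum_t\int\big[(P_{k_t}-\bar P)q_t+P_{k_t}\sigma_t\big]. \tag{9}$$

**Step 5.** We choose the order of evaluation.

The last terms of (8) and (9) add up to $\sum_th_t(k_t)$, where
$$h_t(k)=\int(P_k-\bar P)q_t+\mathbf 1_{t\le n/2}\int\big[P_ks_k+C_1\eta\,\varphi_{v_t}(s_k)\big].$$
The numbers $h_t(k)$ are known before $k_t$ is selected. We first bound their average over $I_t$.

At a point where $\Pi>0$, all real $Z,q$ satisfy
$$Zq\le\delta\varphi_w(q)+\Big(1+\frac{2Z^2}{\delta\Pi^2}\Big)\varphi_w(\xi). \tag{10}$$
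To see this, put $\ell=\max\{1,|Z|/(\delta\Pi)\}$. If $|q|>\ell\xi$, then $\varphi_w(q)/|q|\ge\ell\Pi\ge|Z|/\delta$, so the first term suffices. Otherwise $Zq\le\ell(|Z|/\Pi)\varphi_w(\xi)$, so the second term suffices.

For a set $I$ of $n-t+1$ indices, put
$$Z_t(I)=\frac1{\gamma_t|I|}\sum_{k\in I}(P_k-\bar P).$$
This function vanishes where $\Pi=0$. The average of $(P_k-\bar P)q_t$ over $I_t$ is $\gamma_tZ_t(I_t)q_t$, to which (10) applies.

For $t\le n/2$ we have $|I_t|>n/2$, so (6) gives
$$\frac1{|I_t|}\sum_{k\in I_t}\varphi_{v_t}(s_k)\le\frac2n\varphi_{v_t}(K\xi)\le\frac Cn\big(K^p\varphi_w(\xi)+|q_t|^p\big).$$
Combining these estimates,
$$\frac1{|I_t|}\sum_{k\in I_t}h_t(k)\le(\delta+C\eta)\gamma_t\int\varphi_w(q_t)+g_t(I_t), \tag{11}$$
where
$$g_t(I)=\gamma_t\int\Big(1+\frac{2Z_t(I)^2}{\delta\Pi^2}\Big)\varphi_w(\xi)+\mathbf 1_{t\le n/2}\Big[\frac{C\eta K^p}n\mathcal P-\int\frac{K\xi}{\Pi\,|I|}\sum_{k\in I}P_k^2\Big].$$
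The functions $g_t$ depend only on the state at the start of the sweep.

Define $\Lambda_{n+1}(\emptyset)=0$ and
$$\Lambda_t(I)=g_t(I)+\frac1{|I|}\sum_{k\in I}\Lambda_{t+1}(I\setminus\{k\}).$$
*The selection rule is to choose $k_t\in I_t$ minimizing $h_t(k)+\Lambda_{t+1}(I_t\setminus\{k\})$.* A minimum is at most an average, so (11) telescopes to
$$\sum_th_t(k_t)\le(\delta+C\eta)\mathcal Q+\Lambda_1(I_1). \tag{12}$$

The number $\Lambda_1(I_1)$ is the sum over $t$ of the mean of $g_t(I)$ over all sets $I$ of size $n-t+1$. For a uniformly random such set, the formulas for sampling without replacement give, pointwise,
$$\mathbb E\,Z_t(I)^2\le\frac{\Pi^2}{\gamma_t^2\,n\,|I|}=16\Pi^2,\qquad\mathbb E\,\frac1{|I|}\sum_{k\in I}P_k^2=\frac{\Pi^2}n .$$
Since $\xi\Pi=\varphi_w(\xi)$, it follows that
$$\Lambda_1(I_1)\le\Big(\frac12+\frac{16}\delta+C\eta K^p-\frac K2\Big)\mathcal P. \tag{13}$$

Now take $\delta=c_1/2$ and $K=4+32/\delta$. In the sum of (8) and (9), estimates (12) and (13) leave the coefficients
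$$-\tfrac12c_1+C(\eta+c_0)\ \text{ for }\mathcal Q,\qquad-\tfrac32+CK^p(\eta+c_0)\ \text{ for }\mathcal P .$$
Fix $\eta$ and $c_0$, depending only on $p$, so small that both are negative. Then $\mathcal E=2\|w\|^p+\Psi$ satisfies
$$\mathcal E^+\le\Big(1+\frac CR\Big)\mathcal E-2^{-p}\eta\mu n\|w\|^p . \tag{14}$$

**Step 6.** We make $r$ small.

Let the subscript $i$ denote a value after $i$ sweeps. Thus $r_0$ is the given residual and $\mathcal E_0=2\|w_0\|^p$. By (14), we have $\mathcal E_i\le e^C\mathcal E_0$ for $i\le R$, and
$$2^{-p}\eta\mu n\sum_{i<R}\|w_i\|^p\le(1+Ce^C)\mathcal E_0 .$$
Take $R=\lceil C_2/(\mu n)\rceil$, with $C_2\ge1$ sufficiently large in terms of $p$. Then some $i<R$ satisfies $\|r_i\|\le\|r_0\|/8$. We stop at the first such $i$.

At that time, put $e_k=y_k-x=-n\eta d_k$. Since $R\ge1/(\mu n)\ge n^p$,
$$\frac1n\sum_k\|e_k\|^2\le n^2(\Psi/\lambda)^{2/p}\le Cn^2R^{1-2/p}\|r_0\|^2\le CR\|r_0\|^2 . \tag{15}$$

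**Step 7.** We merge the evaluation points.

Keep the vectors $e_k$ fixed, and let $\bar e$ be their mean. Perform $R'$ further rounds. In each round, use the current value of $r$ to replace all the $y_k$ simultaneously by
$$y_k-\frac r2-\frac{e_k}{R'},$$
and evaluate every $S_k$ at its new point. The new value of $r$ is
$$r^+=\frac12\Big(r-\frac{2\bar e}{R'}\Big)+\frac1{2n}\sum_kb_k,\qquad\|b_k\|\le\Big\|r+\frac{2e_k}{R'}\Big\| .$$
Apply convexity of $\|\cdot\|^2$ and (iii). The linear terms cancel, leaving
$$\|r^+\|^2\le\|r\|^2+\frac{4(p-1)}{R'^2}\cdot\frac1n\sum_k\|e_k\|^2 .$$

After $R'$ rounds all the $y_k$ equal one point $x'$, and then $r=x'-Sx'$. By (15),
$$\|x'-Sx'\|^2\le\Big(\frac1{64}+\frac{CR}{R'}\Big)\|r_0\|^2 .$$
The choice $R'=\lceil64CR\rceil$ gives the required reduction. Each $S_k$ has been evaluated at most $1+R+R'\le C_p/(\mu n)$ times. ■

## Appendix D
## Proofs of Theorems 3 and 4

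*Proof of Theorem 3:* **Step 1.** Let $G$ be as in (3), with $Q=\{1,\dots,m\}$ and $\mu\le1$. We show that $\|Gx\|$ can be divided by $4$ using at most
$$C_p\big(\mu^{-1}+m\mu^{-p/(p+1)}\big) \tag{16}$$
evaluations.

Put $W=\sum_{k\le m}\omega_k$. The mapping $I-G/(W+\mu)$ is $(1-\mu/2)$-Lipschitz. If $\mu>2^{-p}$, a number of Picard steps depending only on $p$ suffices. Otherwise, let $n\ge2$ be the largest even integer with $\mu n^{p+1}\le2$.

Place intervals of lengths $\omega_1,\dots,\omega_m$ end to end, and cut their union into $n$ equal parts. The $i$th part defines a convex combination $\hat T_i$ of the mappings whose intervals it overlaps, and
$$\frac Wn\sum_i\hat T_i=\sum_{k\le m}\omega_kT_k .$$
Evaluating every $\hat T_i$ once costs at most $m+n$ evaluations. The mappings $S_i=(W\hat T_i+\mu x_0)/(W+\mu)$ are $(1-\mu/2)$-Lipschitz, and their average $S$ satisfies $G=(W+\mu)(I-S)$. Lemma 1 gives the cost $C_p(m+n)/(\mu n)$, which is bounded by (16).

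**Step 2.** We prove the upper bound.

Choose $m$ attaining the minimum in $\psi_p(N)$, and let $C'\ge1$ be a large constant depending on $p$. If $C'\psi_p(N)>1$, return $x_0$, whose residual is at most $2D$.

Otherwise, let $s$ be the largest integer with $2^{-s}\ge C'\psi_p(N)$. Apply Step 1 of Appendix A with $Q_j=\{1,\dots,m\}$ for $1\le j\le s$. This is allowed because $\tau_m\le2^{-s}$. Summing (16) over the levels, with two reductions per level, gives the cost
$$C_p\big(2^s+m2^{sp/(p+1)}\big)\le C_pN\big(C'^{-1}+C'^{-p/(p+1)}\big)\le N$$
when $C'$ is large enough. The bounds now follow from (4).

**Step 3.** We prove the lower bound by the usual chain argument.

Let $x_0=0$. Since $X$ is infinite-dimensional, there are $N+1$ disjoint sets, each supporting an infinite-dimensional $L_p$ space. Write $x^{(i)}$ for the restriction of $x$ to the $i$th set.

When the $t$th query is made, choose a norm-one functional $\zeta_t^*$ on the $t$th space that vanishes on the restrictions of the first $t$ queries. Choose a unit vector $\zeta_t$ in that space with $\zeta_t^*(\zeta_t)=1$. Treat the output as query $N+1$.

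Put $a=(N+1)^{-1/p}$, and let every $T_k$ equal
$$Tx=a\zeta_1+\sum_{i=1}^N\zeta_i^*(x^{(i)})\zeta_{i+1}.$$
The $t$th answer involves only choices made up to time $t$, so the construction is consistent. The mapping $T$ is nonexpansive and fixes the unit vector $a\sum_i\zeta_i$. At the output $x$,
$$a=\sum_{i=1}^{N+1}\zeta_i^*\big((Tx-x)^{(i)}\big)\le(N+1)^{1-1/p}\|Tx-x\| .$$
Hence $\|x-Lx\|\ge1/(N+1)$. ■

*Proof of Theorem 4:* Let $\kappa<1$ be the contraction constant of $f$. By (i) and (iv), $z_{1/s}\to z_f\in\Omega$ as $s\to\infty$. For each positive integer $s$, choose $M$ with $\tau_M\le s^{-2}$, and put
$$\Phi_s=\frac1sf+\Big(1-\frac1s\Big)\Big(\sum_{k\le M}\omega_kT_k+\tau_MI\Big).$$
Let $\hat x_s$ be the result of applying $\Phi_s$ to $x_0$ exactly $s^2$ times.

The mapping $\Phi_s$ is a contraction with constant $1-(1-\kappa)/s$, and it moves $z_{1/s}$ by at most $2s^{-2}\|z_{1/s}-z_f\|$. Therefore
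$$\|\hat x_s-z_{1/s}\|\le e^{-(1-\kappa)s}\|x_0-z_{1/s}\|+O(1/s),$$
and so $\hat x_s\to z_f$.

Given $N$, let $\hat x$ be the last of these points that can be computed with $N$ evaluations, or $x_0$ if there is none. The family is $D_N$-admissible at $\hat x$, where $D_N=\|\hat x-z_f\|\to0$. Apply Theorem 1 from $\hat x$ with budget $N$. Its output $x_N$ satisfies
$$\|x_N-z_f\|\le11D_N,\qquad\|x_N-Lx_N\|\le CD_N\psi(N).$$
In $L_p$, use Theorem 3 instead whenever $\psi_p(N)<\psi(N)$. ■
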